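# Safe Explicable Planning by Box Descent: Tight Running Time and a Sharp Discount Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that works beside people should behave as they expect, so far as safety allows. Safe Explicable Planning (SEP), due to Hanni, Boateng, and Zhang, asks for the safe policies that are Pareto optimal in the human's model. Their tree search returns this set, but certifies no member until it has visited every safe policy. We present *Box Descent Tree search (BDT)*, which returns the same set and never retracts an output. With $N$ safe policies and $K$ Pareto optimal ones, it takes time $NK$ up to a polynomial factor. Under the Strong Exponential Time Hypothesis, neither exponent can be lowered. With at most $k$ actions per state, its first output arrives in polynomial time if the horizon is finite or the human's discount factor is at most $1/k$. This threshold is exact: for every $k\ge2$ and every larger discount factor, finding even one Pareto optimal policy is NP-hard. We also show that the earlier greedy method for finding one such policy can fail.

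## 1 INTRODUCTION

People anticipate an AI agent's behavior using their own understanding of the agent, which may be wrong. Explicable planning (Zhang et al. 2017) takes that understanding into account. SEP (Hanni, Boateng, and Zhang 2024) adds a bound on how much true return the agent may give up at any state. Its solution is a Pareto set of policies, with one objective per state.

The main theorem of that work says that a tree search, PDT+, returns the entire Pareto set. The search moves downward in the *agent's* values, whereas dominance is measured in the *human's* values, so any candidate may be displaced later. A second theorem says that a greedy method, PAG+, finds one Pareto optimal policy.

A small scenario shows that even the second task is delicate. A robot has actions $a$ and $b$ at two locations $u$ and $v$. Both models have discount factor $1/2$, and the robot must retain half of its optimal return at each location.

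| State, action | Agent's model | Human's model |
|---|---|---|
| $u,a$ | reward 8, stop | reward 0, stop |
| $u,b$ | reward 4, stop | reward 4, stop |
| $v,a$ | reward −2, go to $u$ | reward 1, stop |
| $v,b$ | reward 1, stop | reward 0, go to $u$ |

Write policies and values in the order $(u,v)$. The policies $aa,ab,ba,bb$ have agent values $(8,2),(8,1),(4,0),(4,1)$, so only $ba$ is unsafe. Their human values are $(0,1),(0,0),(4,1),(4,2)$. PAG+ starts at $aa$ and accepts a single change only if it is safe and no worse for the human. It never leaves $aa$, although $bb$ is safe and better at both locations. Theorem 2 of Hanni, Boateng, and Zhang therefore fails as stated. A dominating safe policy guarantees an improving single change, but that change need not be safe.

We keep their formulation and search over product sets of policies, ordered by the human's values. This strengthens their main theorem with irrevocable outputs and bounds on time and space (Theorem 1). It also gives a first solution in polynomial time up to an explicit threshold (Theorem 2). We then show that the threshold and the total running time are both best possible under standard complexity assumptions (Theorems 3 and 4).

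## 2 RELATED WORK

The closest work is that of Hanni, Boateng, and Zhang (2024). Its sequel (Hanni, Montaño, and Zhang 2025) turns to learning in continuous domains. We are not aware of an earlier complexity classification of the exact problem.

SEP is related to constrained Markov Decision Processes (MDPs), where optimizing over stationary deterministic policies is NP-hard (Feinberg 2000). Chang (2023) imposes a constraint at every state and gives locally convergent methods. Under state-wise constraints, Gan and Mandal (2026) show that approximating the best stationary value from a given start is NP-hard at every discount factor. That does not settle the complexity of finding *some* Pareto optimal policy, which we show depends on the discount factor. Their approximation algorithm and that of McMahan (2024) use history-dependent policies, which SEP excludes.

Product sets of policies appear in decision support (Milani Fard and Pineau 2011; Song and Marrero 2026), where every member must be nearly optimal. We need only one safe member. Splitting families of Markov chains according to their best and worst values is used in verification (Češka et al. 2019).

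Several of our tools are classical. We use partitioning with an exact feasibility test (Lawler 1972), comparison of actions by value bounds (MacQueen 1967), and the output-sensitive scan of Clarkson (1994). The first and third suffice for the bounds in Theorem 1. The fact that $k$ short intervals must leave a gap is familiar from Cantor sets and discounted sums (Boker, Henzinger, and Otop 2015). Our reductions draw on graph products (Berman and Schnitger 1992), reward shaping (Ng, Harada, and Russell 1999), and splitting a formula's variables in half (Williams 2005). Our contributions are the ordered search, its exact threshold, and the matching lower bounds.

## 3 PROBLEM FORMULATION

The agent's model $\mathcal M_R$ and the human's model $\mathcal M_R^H$ share a set $\mathcal S$ of $n$ states and action sets $\mathcal A(s)$ of size at most $k$, where $k\ge2$. Their transitions, rewards, and discount factors are $(\mathcal T_R,r_R,\gamma_R)$ and $(\mathcal T_H,r_H,\gamma_H)$, with both discount factors below 1. All data are rational, and $\mathrm{poly}$ denotes a polynomial in the input length.

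Let $\Pi$ be the set of stationary deterministic policies, with value vectors $V_R^\pi$ and $V_H^\pi$. Vector inequalities hold state by state. A vector *dominates* another if it is at least as large and not equal. A policy dominates another if its vector $V_H$ does.

**Definition 1** (Hanni, Boateng, and Zhang). Given $\delta\in(0,1]$, the safe set is $\Pi_\delta=\{\pi:V_R^\pi\ge\delta V_R^*\}$, where $V_R^*$ is the agent's optimal value. The Pareto set $\Pi^*_{\mathcal E}$ consists of the safe policies that no safe policy dominates.

Write $N=|\Pi_\delta|$ and $K=|\Pi^*_{\mathcal E}|$. We assume $N\ge1$, which Lemma 1 lets us check.

It is useful to eliminate self-loops from the human's model. Put $W(s,a,s)=0$ and, for $s'\ne s$,

$$W(s,a,s')=\frac{\gamma_H\mathcal T_H(s'|s,a)}{1-\gamma_H\mathcal T_H(s|s,a)},\qquad \hat r(s,a)=\frac{r_H(s,a)}{1-\gamma_H\mathcal T_H(s|s,a)}.$$

Then $V_H^\pi=\hat r_\pi+W_\pi V_H^\pi$, and each row of $W_\pi$ sums to at most $\gamma_H$.

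**Definition 2.** The *effective discount* $\rho$ is the largest spectral radius of $W_\pi$ over $\pi\in\Pi$.

Always $\rho\le\gamma_H$. If the human's model has no cycles other than self-loops, then $\rho=0$ for every $\gamma_H$. This covers finite-horizon tasks with time included in the state.

## 4 SAFE EXPLICABLE PLANNING

We first explain how to discard and order sets of policies, then give the search and its limits. Appendix A contains complete proofs of all statements.

### Policy Space Reduction via Box Pruning

A *box* is a set of policies $B=\prod_s B(s)$ with $\emptyset\ne B(s)\subseteq\mathcal A(s)$.

**Lemma 1.** Whether a box contains a safe policy can be decided in polynomial time. Its safe policies can be listed with polynomial delay and space.

**Proof Sketch:** One policy of the box maximizes the agent's value at all states, so only that policy needs testing. Backtracking gives the list.

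### Policy Space Ordering via Value Intervals

Fix a box $B$. Let $V^+$ and $V^-$ be the state-wise maximum and minimum of $V_H^\pi$ over all $\pi\in B$, safe or not, and let $D=V^+-V^-$. For $a\in B(s)$, define

$$Q^\pm(s,a)=\hat r(s,a)+\sum_{s'}W(s,a,s')V^\pm(s'),\qquad I(s,a)=[Q^-(s,a),Q^+(s,a)].$$

Every $\pi\in B$ satisfies $V_H^\pi(s)\in I(s,\pi(s))$.

The box has a *gap* at $s$ if the union of the intervals at $s$ is disconnected. The actions above and below a separating point then split $B$ into boxes $B^\uparrow$ and $B^\downarrow$. Every policy of $B^\uparrow$ is strictly better at $s$ than every policy of $B^\downarrow$.

For a box without gaps, let $U=\{s:D(s)>0\}$. Draw an edge $s\to s'$ within $U$ if $W(s,a,s')>0$ for some $a\in B(s)$. Call $s\in U$ *tight* if all its intervals have length at most $D(s)/k$. Let $Z$ be the set of tight states from which only tight states are reachable in this graph.

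**Lemma 2.** Suppose $D\neq0$ and $B$ has no gap. Then $\rho\ge1/k$. If also $Z=\emptyset$, then $\rho>1/k$.

**Proof Sketch:** At each state, some interval has length at least $D(s)/k$. Choosing these actions gives $W_\pi D\ge D/k$. If $Z$ is empty, a strict inequality can be propagated to all of $U$.

A *cap* of $B$ is a proper sub-box $B'$ that contains a safe policy, such that no safe policy of $B\setminus B'$ dominates a safe policy of $B'$.

**Lemma 3.** If $B$ contains a safe policy, has no gap, and has $Z\ne\emptyset$, then a cap can be found in polynomial time.

**Proof Sketch:** For $u\in Z$, the policies attaining $V^+(u)$ form a box. Either one such box contains a safe policy, or safe policies never attain the upper endpoints of the intervals on $Z$.

### Box Descent Tree Search (BDT)

The algorithm appends each output to a list $L$, initially empty, and starts with Search($\Pi$). It does not need to know $\rho$.

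> **Algorithm 1: Search($B$)**
>
> 1. If $B$ has no safe policy, return.
> 2. Compute $V^+$ and $V^-$. If $V_H^\tau$ dominates $V^+$ for some $\tau\in L$, return.
> 3. If $V^+=V^-$, output the safe policies of $B$ and return.
> 4. If $B$ has a gap, call Search($B^\uparrow$), then Search($B^\downarrow$), and return.
> 5. If $Z\ne\emptyset$, find a cap $B'$ and call Search($B'$).
> 6. Go through the safe policies $\pi\in B$. Whenever $\pi$ is neither in $L$ nor dominated by a member of $L$, output a safe $\tau\in B$ that maximizes $\sum_sV_H^\tau(s)$ subject to $V_H^\tau\ge V_H^\pi$. Break ties in favor of $\pi$.

**Theorem 1.** On every instance, BDT outputs exactly the policies of $\Pi^*_{\mathcal E}$, each once, in time $NK\cdot\mathrm{poly}$ and space $K\cdot\mathrm{poly}$.

**Proof Sketch:** When a box is entered, all outside Pareto policies that dominate its safe members are already in $L$. Each maximization in Step 6 produces a new output.

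Call a list of policies *descending* if no policy is dominated by a later one.

**Theorem 2.** For an arbitrary agent's model and safety bound:

- **(a)** If $\rho\le1/k$, BDT outputs its first Pareto optimal policy in polynomial time.
- **(b)** If $\rho<1/k$, all of $\Pi_\delta$ can be listed in descending order with polynomial delay and space. If $\rho=1/k$, the first $j$ policies of such a list can be found in time $j^2\cdot\mathrm{poly}$.

**Proof Sketch:** By Lemmas 2 and 3, a gap or a cap is available until the human's value is constant on the box. Each step removes an action.

### Optimality of the Search

**Theorem 3.** Fix $k\ge2$ and rationals $\gamma_H\in(1/k,1)$ and $\gamma_R,\delta\in(0,1)$. Finding one policy of $\Pi^*_{\mathcal E}$ is NP-hard. Moreover, for some constant $\beta>0$, it is NP-hard to find a safe policy that no safe policy improves by at least $\beta$ at every state. This holds with human rewards in $\{0,\dots,k-1\}$.

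**Proof Sketch:** Actions are reward levels, and the human believes that the next state is uniformly random. A hidden safe policy raises the average level by almost $k-1$ while lowering no level by more than one. It dominates when $(k-1)\gamma_H/(1-\gamma_H)>1$, that is, when $\gamma_H>1/k$.

Thus, unless P = NP, **for fixed $k$ and $\gamma_H$, a Pareto optimal safe policy can be found in polynomial time if and only if $\gamma_H\le1/k$.**

The last result concerns the whole set. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001) says that for every $\varepsilon>0$ there is an $r$ such that $r$-SAT on $m$ variables has no $O(2^{(1-\varepsilon)m})$ algorithm.

**Theorem 4.** Fix rationals $\gamma_H,\gamma_R,\delta\in(0,1)$. The following hold for every $\varepsilon\in(0,1)$, even when $k=2$ and $\rho=0$.

- **(a)** Deciding whether $K\ge2$ is NP-hard. Under SETH, $\Pi^*_{\mathcal E}$ cannot be computed in time $N^{1-\varepsilon}f(K)\cdot\mathrm{poly}$ for any function $f$.
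- **(b)** Under SETH, it cannot be computed in time $N^{2-\varepsilon}\cdot\mathrm{poly}$, and hence not in time $NK^{1-\varepsilon}\cdot\mathrm{poly}$.

**Proof Sketch:** In (a), a second Pareto policy exists exactly when a small hitting set does. In (b), policies encode half assignments, and dominance tests whether two halves satisfy a formula.

## 5 EVALUATION

Our comparison is analytical, and we report no experiments.

*Motivating scenario.* The intervals at $u$ are $\{0\}$ and $\{4\}$, so BDT first fixes $b$ there. The resulting box contains a safe policy, although the single change from $aa$ is unsafe. The intervals at $v$ become $\{1\}$ and $\{2\}$, and BDT outputs $bb$.

*Independent choices.* Take $m$ states, each with two terminating actions. Give these actions rewards $2,1$ for the agent and $0,1$ for the human, and let $\delta=1/2$. All $2^m$ policies are safe, and PDT+ expands them all. BDT makes $2m+1$ calls, because Step 2 discards every lower box.

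## 6 CONCLUSIONS

BDT computes the exact Pareto set with a running time that is optimal under SETH. Its first output takes polynomial time up to the exact threshold $1/k$. This second guarantee does not generally cover cyclic domains with high discount factors, and by Theorem 3 no guarantee based only on $k$ and $\gamma_H$ can, unless P = NP. Our reductions use different dynamics in the two models. We leave open whether the threshold moves when the models differ only in their rewards.

## Appendix A: Proofs

We use a standard fact (Puterman 1994, Chapter 6). A finite discounted MDP has a stationary deterministic policy that is optimal at all states. Its value satisfies the Bellman equation, and both can be computed in polynomial time by linear programming.

Apply this to the human's model restricted to a box, with rewards $r_H$ and $-r_H$. After moving the self-loop terms to the left, we get

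$$V^+(s)=\max_{a\in B(s)}Q^+(s,a),\qquad V^-(s)=\min_{a\in B(s)}Q^-(s,a).\tag{1}$$

Since $D$ vanishes outside $U$, the interval lengths are

$$|I(s,a)|=\sum_{s'\in U}W(s,a,s')D(s').\tag{2}$$

### Proof of Lemma 1

Solve $\mathcal M_R$ restricted to $B$. Its optimal policy is safe if and only if some policy of $B$ is safe. To list the safe policies, fix actions one state at a time in depth-first order, entering only sub-boxes that pass this test. The depth is $n$, and every entered sub-box yields an output. ∎

### Proof of Lemma 2

By (1) and the absence of gaps, the intervals at $s$ have union $[V^-(s),V^+(s)]$. The longest therefore has length at least $D(s)/k$. At a tight state there must be exactly $k$ intervals, each of length $D(s)/k$, placed end to end.

Let $\pi\in B$ choose a longest interval at every state, and let $A$ be the restriction of $kW_\pi$ to $U\times U$. Regard $D$ as a positive vector on $U$. By (2), $AD\ge D$, with strict inequality at the non-tight states. Hence $A^jD\ge D$ for all $j$, and $A$ has spectral radius at least 1. Passing to a principal submatrix cannot increase the spectral radius of a nonnegative matrix, so $\rho\ge1/k$.

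Now suppose $Z=\emptyset$, so every state of $U$ reaches a non-tight state. At a tight state all intervals are longest. We may therefore choose $\pi$ there to have an edge to a state closer to the non-tight states. Then

$$A^nD-D=\sum_{i=0}^{n-1}A^i(AD-D)$$

is positive in every coordinate. So $A^nD\ge\lambda D$ for some $\lambda>1$, which gives $\rho>1/k$. ∎

### Proof of Lemma 3

At a tight state the intervals lie end to end, so a unique *top action* has $Q^+(s,a)=V^+(s)$. For $u\in Z$, let $R_u\subseteq Z$ consist of $u$ and the states reachable from it in the graph on $U$ along edges of top actions. Let $B_u$ be the sub-box that fixes the top action throughout $R_u$. It is proper because $k\ge2$.

For $\pi\in B$, the loss $\Lambda=V^+-V_H^\pi$ is nonnegative, vanishes outside $U$, and satisfies

$$\Lambda(s)=\bigl[V^+(s)-Q^+(s,\pi(s))\bigr]+\sum_{s'\in U}W(s,\pi(s),s')\Lambda(s').$$

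All terms are nonnegative. If $\Lambda(u)=0$, then $\pi(u)$ is the top action and its successors have zero loss. By induction, $\pi\in B_u$. Conversely, if $\pi\in B_u$, then $\max_{R_u}\Lambda\le\gamma_H\max_{R_u}\Lambda$, so $\Lambda(u)=0$. Thus

$$B_u=\{\pi\in B:V_H^\pi(u)=V^+(u)\}.$$

If some $B_u$ contains a safe policy, it is a cap.

Otherwise every safe $\pi\in B$ has $\Lambda>0$ throughout $Z$. Fix $s\in Z$. Its intervals have positive length, so by (2) each action has a successor in $U$, and this successor lies in $Z$. For safe $\pi\in B$ it follows that

$$Q^+(s,\pi(s))-V_H^\pi(s)=\sum_{s'}W(s,\pi(s),s')\Lambda(s')>0.$$

So the values of safe policies at $s$ lie in the disjoint half-open intervals $[Q^-(s,a),Q^+(s,a))$. Among the actions at $s$ used by a safe policy of $B$, fix the one with the highest interval. This gives a cap. Both cases need polynomially many tests from Lemma 1. ∎

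### Proof of Theorem 1

By finiteness, every safe policy outside $\Pi^*_{\mathcal E}$ is dominated by a member of $\Pi^*_{\mathcal E}$. Consider two conditions on entry to Search($B$), both true at the root:

1. $L\subseteq\Pi^*_{\mathcal E}\setminus B$.
2. Every member of $\Pi^*_{\mathcal E}\setminus B$ that dominates a safe policy of $B$ belongs to $L$.

We show by induction on $|B|$ that such a call outputs exactly $\Pi^*_{\mathcal E}\cap B$, without repetition.

If Step 1 or 2 returns, this intersection is empty. In Step 3, the policies of $B$ have equal values. A Pareto policy dominating a safe one would lie in $L$ and would have triggered Step 2. So all safe policies of $B$ are Pareto optimal.

In Step 4, the conditions pass to $B^\uparrow$, since nothing in $B^\downarrow$ dominates a member of $B^\uparrow$. After that call, $L$ contains $\Pi^*_{\mathcal E}\cap B^\uparrow$, so they hold for $B^\downarrow$. In Step 5, they pass to $B'$ by the definition of a cap.

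Consider a policy $\tau$ output in Step 6 on behalf of $\pi$. By maximality, no safe policy of $B$ dominates $\tau$. A Pareto policy outside $B$ that dominated $\tau$ would be in $L$ and would dominate $\pi$, which the test excludes. So $\tau$ is Pareto optimal. By the tie rule, either $\tau=\pi$ or $\tau$ dominates $\pi$, and in both cases $\tau$ was not in $L$. Finally, if $\pi$ is Pareto optimal and not yet in $L$, it passes the test and $\tau=\pi$. This completes the induction.

Each recursive call removes an action, so there are at most $nk$ levels. Boxes on one level are disjoint, and each call has at most two children. Hence there are $O(nkN)$ calls and $O(nkN)$ iterations of the outer loop of Step 6. Each costs $K\cdot\mathrm{poly}$, apart from the maximizations. There are at most $K$ maximizations, each costing $N\cdot\mathrm{poly}$ by Lemma 1. Only $L$ needs more than polynomial space. ∎

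### Proof of Theorem 2

**(a)** Step 2 never returns while $L$ is empty. Consider a box with a safe policy. If $D=0$, Step 3 produces an output in polynomial time. Otherwise Lemma 2 gives a gap or $Z\ne\emptyset$. In polynomial time, Step 4 or 5 then enters a smaller box with a safe policy. This can happen at most $nk$ times.

**(b)** If $\rho<1/k$, every box with $D\ne0$ has a gap. Run Steps 1, 3, and 4, omitting $L$ and the dominance test. Every box passing Step 1 yields an output and the depth is at most $nk$, so delay and space are polynomial. Two policies in the same leaf have equal values. Two policies in different leaves were separated at a gap, where the earlier one is strictly better. The list is therefore descending.

If $\rho=1/k$, observe that Lemma 3 and the descent in (a) use the safe set only through the test of Lemma 1. They find an undominated member of any nonempty family for which this test is available. Apply them to $\Pi_\delta$ with the $i$ policies already listed removed. For this family, a box is tested by listing up to $i+1$ of its safe policies. Summing over $i<j$ gives time $j^2\cdot\mathrm{poly}$. ∎

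### Two Lemmas for the Reductions

To *stop* means to enter an absorbing state of reward zero.

**Lemma 4.** Let $\delta\in(0,1)$, and let $\theta\le V_R^*$ be a rational vector. The agent's rewards can be modified in polynomial time so that a policy is safe exactly when its original value satisfies $V_R^\pi\ge\theta$.

*Proof.* Put $h=(\delta V_R^*-\theta)/(1-\delta)$ and add $h(s)-\gamma_R\sum_{s'}\mathcal T_R(s'|s,a)h(s')$ to each reward $r_R(s,a)$. Every value vector increases by $h$. The condition $V_R^\pi+h\ge\delta(V_R^*+h)$ is equivalent to $V_R^\pi\ge\theta$. ∎

We may thus specify safety by thresholds, provided some policy meets them all. Unspecified thresholds are set low enough to be vacuous.

We use the following consequence of the PCP theorem. For some $\eta_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $1-\eta_0$ fraction of the clauses can be satisfied. This holds when each clause has three literals and each variable occurs five times (Feige 1998).

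Form a graph $(X,E)$ with a vertex for each literal occurrence, a triangle for each clause, and edges between contradictory occurrences. Its degree is at most 6, and its independence number is the largest number of simultaneously satisfiable clauses. Hence, for a rational constant $\eta\in(0,1/6)$, it is NP-hard to distinguish these cases:

- **YES:** some vertex cover has size at most $\frac23|X|$.
- **NO:** every vertex cover has size at least $(\frac23+2\eta)|X|$.

A *circuit* on a finite set $\Omega$ has inputs $y(\omega)\ge0$, binary minimum gates, and linear gates whose coefficients are nonnegative rationals of sum at most 1. The function it computes is monotone and positively homogeneous. Below, $\mu$ and $\mathbb E$ refer to uniform distributions.

**Lemma 5.** For each rational $\varepsilon\in(0,1)$ there is a rational $c(\varepsilon)\in(0,\varepsilon]$ with the following property. From $(X,E)$ one can build in polynomial time a set $\Omega$ and a circuit $\Phi$ on it such that:

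- In the YES case, some $C\subseteq\Omega$ has $\mu(C)\le\varepsilon$ and $\Phi(y)\le\mathbb E[y1_C]$ for all $y\ge0$.
- In the NO case, $\Phi(y)\ge c(\varepsilon)$ for all $y:\Omega\to[0,1]$ with $\mathbb Ey\ge\varepsilon$.

*Proof.* Put $b=\frac23+\eta$ and $\sigma=\eta/6$. Define circuits on $X^d$ by

$$\phi_1(y)=\frac1{6|X|}\sum_{uv\in E}\min\{y(u),y(v)\},\qquad \phi_d(y)=\phi_1\bigl(v\mapsto\phi_{d-1}(y(v,\cdot))\bigr).$$

If $C_0$ is a vertex cover, charging each edge to an endpoint in $C_0$ gives $\phi_1(y)\le\mathbb E[y1_{C_0}]$. By induction,

$$\phi_d(y)\le\mathbb E[y1_{C_0^d}].\tag{3}$$

In the NO case we claim that, for $F\subseteq X^d$,

$$\mu(F)\le b^d\quad\Longrightarrow\quad\phi_d(1-1_F)\ge\sigma^d.\tag{4}$$

For $d=1$, the set $F$ misses at least $\eta|X|$ edges, since adding an endpoint of each missed edge yields a cover. For $d>1$, at most a $b$ fraction of the vertices $v$ have a fiber of $F$ with measure above $b^{d-1}$. At all other vertices the inner circuit is at least $\sigma^{d-1}$. The case $d=1$, monotonicity, and homogeneity now give (4).

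Let $t=\lceil b^{-d}\ln(2/\varepsilon)\rceil$. Since $b>2/3$, we can fix $d$ with $t(2/3)^d\le\varepsilon$. Put

$$\Omega=(X^d)^t,\qquad y_i(u)=\mathbb E[y\mid\omega_i=u],\qquad\Phi(y)=\frac1t\sum_{i=1}^t\phi_d(y_i).$$

The circuit has polynomial size because $d$ and $t$ are constants.

In the YES case, take a cover $C_0$ with $\mu(C_0)\le2/3$ and let $C=\{\omega:\omega_i\in C_0^d\text{ for some }i\}$. A union bound gives $\mu(C)\le\varepsilon$, and (3) gives the bound on $\Phi$.

In the NO case, let $F_i=\{u:y_i(u)<\varepsilon/(2t)\}$. The points with $\omega_i\in F_i$ for some $i$ contribute at most $\varepsilon/2$ to $\mathbb Ey$. Since $y\le1$,

$$\varepsilon/2\le\prod_i(1-\mu(F_i))\le\exp\Bigl(-\sum_i\mu(F_i)\Bigr).$$

So some $i$ has $\mu(F_i)\le\ln(2/\varepsilon)/t\le b^d$. As $y_i\ge\frac{\varepsilon}{2t}(1-1_{F_i})$, (4) yields $\Phi(y)\ge\varepsilon\sigma^d/(2t^2)$. Take this number as $c(\varepsilon)$. ∎

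### Proof of Theorem 3

*Constants.* Put $\kappa=\gamma_H/(1-\gamma_H)$, so that $\kappa(k-1)>1$. Fix a rational $\varepsilon_1>0$ with

$$\beta:=\kappa(k-1)(1-k\varepsilon_1)-1>0.$$

For $j=1,\dots,k-1$, set $c_j=c(\varepsilon_j)$ and $\varepsilon_{j+1}=c_j/k^2$. All $\varepsilon_j$ are at most $\varepsilon_1$. Let $(\Omega_j,\Phi_j)$ be given by Lemma 5 for $\varepsilon_j$. On $\Omega=\prod_{j=1}^{k-1}\Omega_j$, define the circuit

$$\Psi(y)=\frac1{k-1}\sum_{j=1}^{k-1}\Phi_j\bigl(u\mapsto\mathbb E[y\mid\omega_j=u]\bigr).$$

For a *level* $\ell\in\{0,\dots,k-1\}$, put $\psi(\ell)=\sum_{j=1}^{\ell}1/c_j$.

*Agent's model.* Insert identity gates so that all paths from the inputs to the output of $\Psi$ have the same length $h$. The states are the inputs, the gates, and an absorbing state.

- At an input, action $\ell\in\{0,\dots,k-1\}$ earns $-\psi(\ell)$ and stops.
- A minimum gate has two actions, which move to its two arguments.
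- A linear gate has one action. It moves to its arguments with the coefficients as probabilities, and otherwise stops.

Gates earn zero. A policy assigns levels $x:\Omega\to\{0,\dots,k-1\}$. By induction over the gates, the best value at the output for given $x$ is $-\gamma_R^h\Psi(\psi\circ x)$. Give the output the threshold $-\gamma_R^h/k$, which $x=0$ meets. Then $x$ extends to a safe policy exactly when

$$\Psi(\psi\circ x)\le1/k.\tag{5}$$

*Human's model.* Action $\ell$ at an input earns $\ell$, and all other rewards are zero. Every action at every state leads to a uniformly random input. Therefore

$$V_H^\pi(s)=r_H(s,\pi(s))+\kappa\,\mathbb Ex.\tag{6}$$

Call a policy *sparse* if $\mu\{x\ge j\}<\varepsilon_j$ for all $j=1,\dots,k-1$. This can be checked in polynomial time.

*In the NO case, every safe policy is sparse.* Suppose $\mu\{x\ge j\}\ge\varepsilon_j$. We have $\psi\circ x\ge1_{\{x\ge j\}}/c_j$. Applying Lemma 5 to the $j$-th conditional expectation of this indicator gives $\Psi(\psi\circ x)\ge1/(k-1)$. This violates (5).

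*In the YES case, every sparse policy can be improved by $\beta$ everywhere.* Let $C_j\subseteq\Omega_j$ be the sets from Lemma 5, and let $C=\{\omega:\omega_j\in C_j\text{ for some }j\}$. Then $\mu(C)\le(k-1)\varepsilon_1$, and $\Psi(y)\le\mathbb E[y1_C]$ for all $y\ge0$. Given the levels $x$ of a sparse policy, define

$$x'(\omega)=\begin{cases}k-1,&\omega\notin C,\\ \max\{x(\omega)-1,0\},&\omega\in C.\end{cases}$$

These levels extend to a safe policy, because

$$\Psi(\psi\circ x')\le\mathbb E[(\psi\circ x')1_C]\le\sum_{j=1}^{k-2}\frac{\mu\{x\ge j+1\}}{c_j}\le\frac{k-2}{k^2}<\frac1k.$$

Sparsity gives $\mathbb Ex\le(k-1)\varepsilon_1$, while $\mathbb Ex'\ge(k-1)(1-(k-1)\varepsilon_1)$. Hence $\mathbb Ex'-\mathbb Ex\ge(k-1)(1-k\varepsilon_1)$. No immediate reward falls by more than 1, so by (6) the value rises by at least $\beta$ at every state.

Consequently, a safe policy with no such improvement is sparse in the NO case and not sparse in the YES case. Finding one decides the gap problem. Every member of $\Pi^*_{\mathcal E}$ is such a policy. ∎

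### Proof of Theorem 4

**(a)** A Hitting Set instance has an $m$-element set $X$, a nonempty family of nonempty subsets, and an integer $q$. It asks whether at most $q$ elements can meet all the subsets. The problem is NP-hard, and under SETH it has no $2^{(1-\varepsilon)m}\cdot\mathrm{poly}$ algorithm (Cygan et al. 2016).

Create a state $z$ and a state for each $v\in X$, with actions $x_z,x_v\in\{0,1\}$. Add a one-action state for each subset $e$.

In the agent's model, $z$ and the element states earn minus their action and stop. State $e$ earns zero, moves uniformly to $e\cup\{z\}$, and has threshold $-\gamma_R|e|/(|e|+1)$. A policy is thus safe exactly when $x_z=0$ or $F=\{v:x_v=0\}$ is a hitting set.

In the human's model, $v$ earns $x_v$ and stops, and $e$ earns zero and stops. State $z$ earns $x_z\gamma_H(q+\frac12)/m$ and moves uniformly to $X$.

Let $\pi_0$ have $x_z=0$ and all $x_v=1$. It is the only safe policy with all $x_v=1$, so it is Pareto optimal. It dominates every other policy with $x_z=0$. A safe policy with $x_z=1$ is no better at any state other than $z$. At $z$, its value minus that of $\pi_0$ is $\gamma_H(q+\frac12-|F|)/m$. Hence $K\ge2$ exactly when a hitting set of size at most $q$ exists.

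Here $N\le2^{m+1}$. Given an algorithm with time $N^{1-\varepsilon}f(K)\cdot\mathrm{poly}$, run it for the time allowed when $K=1$ and $N=2^{m+1}$. Answer no exactly when it finishes with one policy. This solves Hitting Set in time $2^{(1-\varepsilon)m}\cdot\mathrm{poly}$, contradicting SETH.

**(b)** Fix an integer $g\ge4/\varepsilon$. Take a CNF formula with $M\ge1$ clauses, padded to $m=2pg$ variables. Divide the variables into a left and a right half, each with $p$ blocks of size $g$.

Create *block states* $(i,\alpha)$ for $1\le i\le p$ and $\alpha\in\{0,1\}^g$, and *chain states* $z_0,\dots,z_M$. Each has actions 0 (off) and 1 (on). Add a one-action *checker* for each $i$.

*Agent's model.* A block state earns minus its action and stops. Checker $i$ earns zero, moves uniformly to the states $(i,\alpha)$, and has threshold $-\gamma_R2^{-g}$. So at most one block state can be on for each $i$.

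Chain states have threshold 0. When off, they earn zero and stop. Put $v_j=(\gamma_R/2)^{M-j}$. When on, $z_M$ earns 1 and stops, and $z_j$ for $j<M$ earns $-v_j$ and moves to $z_{j+1}$. If the on states form a suffix of the chain, each has value $v_j>0$. Otherwise some on state precedes an off state and has negative value. Thus

$$N=(M+2)(2^g+1)^p.$$

*Human's model.* Let $x_0$ be the action at $z_0$. That state earns $x_0/\gamma_H$ and stops. A block state with action $x$ earns $x$ and moves to $z_0$, so its value is $x+x_0$. Checkers earn zero and stop.

Let $P_j^1$ contain $(i,\alpha)$ if assigning $\alpha$ to left block $i$ satisfies clause $j$. Let $P_j^0$ contain $(i,\alpha)$ if assigning $\alpha$ to right block $i$ does *not* satisfy clause $j$. Put $\xi=1/(2p2^g)$, so that $p\xi\le1/4$.

For $j\ge1$, action $\ell$ at $z_j$ moves to each member of $P_j^\ell$ with probability $\xi$, and otherwise to $z_0$. Its value is its reward plus

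$$\gamma_H\xi\cdot\#\{\text{on states in }P_j^\ell\}+h_j^\ell x_0,\qquad\text{where } h_j^\ell=1-(1-\gamma_H)\xi|P_j^\ell|\ge\tfrac12.$$

Give action 1 the reward $-h_j^1$ and action 0 the reward $-\gamma_H\xi(p-1)$.

*Dominance.* For an assignment $w$ to the right half, let $\pi_w$ turn on exactly the states $(i,w_i)$. This policy is safe. Its value at $z_j$, for $j\ge1$, is $\gamma_H\xi(1-b_j)>-1/4$, where $b_j$ counts the right blocks satisfying clause $j$.

Suppose a safe policy with $x_0=0$ dominates $\pi_w$. It must turn on exactly the same block states, so it must differ by turning on some $z_j$. Its value there is at most $\gamma_H\xi p-\frac12<-\frac14$, a contradiction.

A safe policy with $x_0=1$ has the whole chain on. It is strictly better than $\pi_w$ at $z_0$ and no worse at block states and checkers. Read its on block states as a partial assignment to the left half, with $a_j$ blocks satisfying clause $j$. Its value at $z_j$ is $\gamma_H\xi a_j$. It therefore dominates $\pi_w$ exactly when $a_j+b_j\ge1$ for all $j$.

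So the formula is satisfiable exactly when some $\pi_w$ is missing from $\Pi^*_{\mathcal E}$. Finally,

$$N^{2-\varepsilon}\le(M+2)^2\,2^{(m/2)(1+1/g)(2-\varepsilon)}\le(M+2)^2\,2^{(1-\varepsilon/4)m},$$

so an $N^{2-\varepsilon}\cdot\mathrm{poly}$ algorithm contradicts SETH. The last claim of (b) follows from $K\le N$.

In both constructions, the human's only cycle is the absorbing self-loop, so $\rho=0$. ∎
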